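# Cake Cutting with Variable Claims: The Reach of Constrained Serial Dictatorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** For piecewise constant valuations and equal claims, the constrained serial dictatorship of Aziz and Ye is strategyproof in expectation, robust proportional and unanimous. We ask for which claims $c_1,\dots,c_n$ guarantees of this kind are possible at all. Call a randomized algorithm *length-efficient* if every outcome gives each agent $i$ length $c_i$ and is Pareto optimal among such allocations. We show that, for every claim vector, a fixed lottery over serial dictatorships attains the best robust proportionality factor in expectation of any length-efficient algorithm, manipulable or not. This factor is one exactly when the claims satisfy a tiling condition, which forces each claim to be a unit fraction. For arbitrary claims, a lottery over $n$ cyclic orders achieves the factor $1/(1+c_{\max}-c_{\min})>1/2$. No length-efficient algorithm does better when all agents but one have the largest claim. If we require only unanimity, strategyproofness in expectation and robust proportionality, then two agents must still have equal claims. In large groups, however, the arithmetic obstruction disappears: we give a polynomial-time algorithm with these three properties whenever $n\ge125(c_{\max}/c_{\min})^2$.

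## 1 Introduction

Cake cutting models the division of a heterogeneous resource, such as time on a shared machine, among agents who like different parts of it. The agents often have unequal claims, for instance because they paid unequal shares of the cost. An allocation is *proportional* if an agent with claim $c_i$ gets at least a $c_i$ fraction of her value for the whole. It is *robust proportional* if this remains true for every valuation that ranks the points of the cake as hers does.

Aziz and Ye (2013) introduced robust proportionality and gave three algorithms for piecewise constant valuations. Two of them extend to variable claims but can be manipulated. The third is *Constrained Serial Dictatorship* (CSD). In each order of the agents, everyone in turn takes her favourite remaining piece of length $1/n$. Drawing an order at random gives a strategyproof algorithm that is robust proportional in expectation. Averaging over the orders and rounding gives one that is always robust proportional and is strategyproof in expectation. Both are *unanimous*: agents whose favourite pieces are disjoint receive those pieces.

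Aziz and Ye remark that proportionality is lost if one simply lets agent $i$ take length $c_i$. One might hope to repair this with better probabilities for the orders, or with a different algorithm. This suggests the question of this paper: *which claim vectors admit an algorithm with the virtues of CSD, and how much must be given up for the others?*

Some efficiency requirement is needed, since giving each point to agent $i$ with probability $c_i$ is fair and strategyproof but ignores all preferences. We consider two. The weaker is unanimity. The stronger is *length-efficiency*: every outcome gives each agent $i$ length $c_i$, and no allocation with these lengths Pareto dominates it. Serial dictatorship has this property when ties are resolved properly. The lengths $c_i$ are the ones that robust proportionality forces when everyone values the whole cake.

For length-efficiency we answer the question completely. Let $\alpha(c)$ be the best robust proportionality factor of a lottery over orders. Section 3 expresses it as the value of a linear program that depends only on the claims. All results concern piecewise constant valuations and $n\ge2$ agents.

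**Theorem 1.** *For every claim vector $c$, some fixed lottery over serial dictatorships is universally strategyproof, length-efficient and $\alpha(c)$-robust proportional in expectation. No length-efficient algorithm achieves a larger factor, even if it is allowed to be manipulable.*

**Theorem 2.** *A length-efficient algorithm that is robust proportional in expectation exists if and only if $c$ is tileable (Definition 1). In that case every claim is a unit fraction and the smallest claim occurs at least twice. For each $n$, only finitely many claim vectors are tileable.*

**Theorem 3.** *For every claim vector, there is a polynomial-time algorithm (CCSD) that is universally strategyproof, length-efficient and robust proportional in expectation with factor*
$$\frac1{1+c_{\max}-c_{\min}}>\frac12 .$$
*This factor equals $\alpha(c)$ whenever all agents but one have claim $c_{\max}$, and hence always for two agents. For every $n$, the infimum of $\alpha(c)$ is $1/2$.*

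Like CSD, these lotteries can be averaged and rounded. The fairness guarantee then holds in every outcome, and the algorithm is unanimous and strategyproof in expectation. If these are the only properties wanted, a different kind of algorithm goes beyond all lotteries over orders.

**Theorem 4.** *If $n\ge125(c_{\max}/c_{\min})^2$, there is a polynomial-time algorithm (GEA) that is ex post robust proportional, unanimous and strategyproof in expectation.*

Some restriction on the claims is unavoidable here as well.

**Theorem 5.** *There is an absolute constant $K$ with the following property. If an algorithm is robust proportional in expectation, unanimous and strategyproof in expectation, then $c_i(c_j-c_i)\le K(1-c_i-c_j)$ for all distinct $i,j$. In particular, for $n=2$ the claims must be equal, and for every $n$ some claims admit no such algorithm.*

Table 1 collects the algorithms. Proofs are in the appendix.

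| Algorithm | Claims | Robust factor | Strategyproof | Efficiency |
|---|---|---|---|---|
| Optimal lottery | any | $\alpha(c)$, in expectation | universally | length-efficient |
| CCSD | any | $1/(1+c_{\max}-c_{\min})$, in expectation | universally | length-efficient |
| Either one, rounded | any | the same, ex post | in expectation | unanimous |
| GEA | $n\ge125(c_{\max}/c_{\min})^2$ | $1$, ex post | in expectation | unanimous |

*Table 1. Guarantees for variable claims. CCSD, its rounded version and GEA run in polynomial time.*

## 2 Preliminaries

### 2.1 Cake cutting setting

The cake is $[0,1]$. A *piece* is a finite union of intervals, and $|X|$ denotes its length. We ignore sets of length zero. The agents $N=\{1,\dots,n\}$ have public claims $c_i>0$ that sum to one. Agent $i$ has a private piecewise constant density $v_i\ge0$ and values a piece $X$ at $V_i(X)=\int_Xv_i$. An *allocation* consists of disjoint pieces $X_1,\dots,X_n$. No cake is discarded in advance. Statements about running time assume rational input and do not count the drawing of random numbers.

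### 2.2 Properties of allocations

An *upper set* of agent $i$ is a set $\{t:v_i(t)\ge\theta\}$, where $\theta$ is a positive value of $v_i$. The densities ordinally equivalent to $v_i$ are the positive combinations of the indicators of all her upper sets. Hence $i$ gets at least an $\alpha c_i$ fraction of the total value under each such density if and only if
$$|X_i\cap U|\ge\alpha c_i|U|\qquad\text{for every upper set $U$ of $i$.}\tag{1}$$
An allocation is *$\alpha$-robust proportional* if (1) holds for every agent, and *robust proportional* if it holds with $\alpha=1$.

A *$c$-allocation* has $|X_i|=c_i$ for all $i$. It is *length-efficient* if no $c$-allocation Pareto dominates it.

### 2.3 Properties of algorithms

An algorithm, for fixed claims, maps reported valuations to a random allocation. It is length-efficient, or ex post $\alpha$-robust proportional, if its outcome has that property with probability one. It is $\alpha$-robust proportional *in expectation* if (1) holds with $\mathbb E|X_i\cap U|$ on the left.

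An algorithm is *unanimous* if, whenever every agent $i$ has a unique best piece of length $c_i$ and these pieces are disjoint, every agent receives hers. Length-efficiency implies unanimity.

An algorithm is *strategyproof in expectation* if no misreport raises an agent's expected value. It is *universally strategyproof* if it is a fixed lottery over deterministic strategyproof algorithms.

### 2.4 Rounding

A *fractional allocation* consists of piecewise constant functions $f_i\ge0$ with $\sum_if_i=1$. We round it by the method of Aziz and Ye. Divide the cake into intervals on which all $f_i$ and all reported densities are constant. Close each interval into a circle, cut it into arcs in the proportions $f_1,\dots,f_n$, and rotate the arcs uniformly at random.

Each point $t$ then goes to $i$ with probability $f_i(t)$, so her expected value is $\int v f_i$ for any true density $v$. Moreover, $|X_i\cap U|=\int_Uf_i$ holds in every outcome for every reported upper set $U$.

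## 3 Lotteries over serial dictatorships

For an order $\pi$ of the agents, let $\mathrm{SD}(\pi)$ return a $c$-allocation that lexicographically maximizes the agents' values in the order $\pi$. Thus each agent takes a best remaining piece of her length, with ties resolved for the benefit of later agents. The allocation can be computed by $n$ linear programs.

Let $s_i^\pi$ be the total claim of the agents before $i$. The *slot* of $i$ is $I_i^\pi=[s_i^\pi,s_i^\pi+c_i]$, which is what she gets if everyone prefers left to right. For a lottery $\mu$ over orders, define
$$\alpha(\mu)=\min_{i\in N}\ \inf_{0<t\le1}\frac{\mathbb E_{\pi\sim\mu}\,|I_i^\pi\cap[0,t]|}{c_i\,t},\qquad \alpha(c)=\max_\mu\alpha(\mu).$$
Let $0=t_0<t_1<\dots<t_m=1$ be the subset sums of the claims. The numerator is affine between consecutive $t_r$, so only $t_1,\dots,t_m$ need to be checked. The maximum is therefore the value of a finite linear program.

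**Proposition 1.** *Drawing $\pi\sim\mu$ and running $\mathrm{SD}(\pi)$ is universally strategyproof, length-efficient and $\alpha(\mu)$-robust proportional in expectation. Rounding the $\mu$-average of the allocations $\mathrm{SD}(\pi)$ is strategyproof in expectation, unanimous and ex post $\alpha(\mu)$-robust proportional.*

**Definition 1.** A claim vector is *tileable* if every $1/c_i$ is an integer and, under some lottery over orders, each $s_i^\pi$ is uniformly distributed on $\{0,c_i,2c_i,\dots,1-c_i\}$.

**Proposition 2.** *We have $\alpha(c)=1$ if and only if $c$ is tileable. In a tileable vector the smallest claim occurs at least twice. For $2\le n\le4$, the tileable vectors are, up to order, those with reciprocals*
$$(2,2),\quad(3,3,3),\quad(2,4,4),\quad(4,4,4,4),\quad(2,6,6,6),\quad(2,4,8,8),\quad(3,3,6,6).$$

Each vector in this list arises from a single claim by repeatedly splitting a claim into equal parts. Not every tileable vector does.

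**Example 1 (A tiling that does not come from splitting).** Take claims $1/3$ and $1/4$, and five claims of $1/12$. Place the two large agents in a third and a quarter of the cake with the following probabilities.

| | Quarter 1 | Quarter 2 | Quarter 3 | Quarter 4 |
|---|---|---|---|---|
| Third 1 | 0 | 0 | 1/4 | 1/12 |
| Third 2 | 1/6 | 0 | 0 | 1/6 |
| Third 3 | 1/12 | 1/4 | 0 | 0 |

The two slots never overlap, and both marginals are uniform. Assigning the five free twelfths uniformly at random completes the tiling. Repeated splitting cannot produce these claims, because the number of parts in the first split would have to divide both 3 and 4.

## 4 CCSD — Cyclic Constrained Serial Dictatorship

The program for $\alpha(c)$ has $n!$ variables. CCSD uses only the $n$ rotations of one order. The order is increasing in the claims, so that an agent's nearest predecessors delay her by steps no longer than her own slot. This fails only where the order wraps around, and extra weight on one rotation pays for the failure.

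> **Algorithm 1 (CCSD).**
> 1. Number the agents so that $c_1\le\dots\le c_n$, and let $\pi_j=(j,j+1,\dots,n,1,\dots,j-1)$.
> 2. Give $\pi_1$ weight $c_n$. For $j\ge2$, give $\pi_j$ weight $c_j$.
> 3. Draw $\pi_j$ with probability proportional to its weight and return $\mathrm{SD}(\pi_j)$.

**Proposition 3.** *The lottery $\mu$ of CCSD satisfies $\alpha(\mu)\ge1/(1+c_{\max}-c_{\min})$.*

**Proposition 4.** *Every claim vector satisfies $\alpha(c)\le1/(2c_{\max})$. If all agents but one have claim $c_{\max}$, then $\alpha(c)\le1/(1+c_{\max}-c_{\min})$.*

**Example 2 (Illustration of CCSD).** For claims $(1/6,1/3,1/2)$, CCSD draws the orders $123$, $231$ and $312$ with probabilities $3/8$, $1/4$ and $3/8$. This gives the factor $3/4$.

By comparison, the uniform lottery has factor at most $1/(nc_{\max})$, since the largest agent comes first with probability $1/n$. This bound can be arbitrarily close to $1/n$.

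## 5 Impossibility Results

A length-efficient algorithm may use cardinal information, and it may return allocations that no serial dictatorship produces. The main step towards Theorem 1 is to show that this freedom does not help in the worst case.

Call the intervals $J_j=[t_{j-1},t_j]$ *cells*, and describe a $c$-allocation by its matrix $x_{ij}=|X_i\cap J_j|$. These matrices form the polytope
$$Q=\Big\{x\ge0:\ \sum_jx_{ij}=c_i,\ \ \sum_ix_{ij}=|J_j|\Big\}.$$
Let $x^\pi\in Q$ be the matrix of the slots of $\pi$. A profile is *decreasing* if every density is positive, constant on cells, and strictly decreasing from cell to cell. Robust proportionality imposes the same constraints at all decreasing profiles. Efficiency does not, and we can choose the cardinal values to enforce any one linear inequality that the matrices $x^\pi$ satisfy, up to a small error.

**Lemma 1.** *For every linear functional $G$ on $Q$ and every $\gamma>0$, there is a decreasing profile at which every length-efficient allocation satisfies $G(x)\le\max_\pi G(x^\pi)+\gamma$.*

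A separation argument then gives Theorem 1. Thus the claims $(1/3,2/3)$ allow the factor $3/4$ and no more under length-efficiency, whether or not incentives matter.

Theorem 5 has a different source. With two agents and fixed lengths, choosing an allocation amounts to voting on the piece of the smaller agent. Strategyproofness and unanimity then push the algorithm towards a random dictatorship. We give a direct proof that also tolerates additional agents with a small total claim.

## 6 GEA — Guarded Exchange Algorithm

Throughout this section, $a=c_{\max}$, $b=c_{\min}$, $\rho=a/b$ and $n\ge125\rho^2$.

GEA starts by giving agent $i$ the fraction $c_i$ of every point, and then lets pairs of agents trade. The terms offered to a pair depend only on the reports of the other agents, which makes the algorithm strategyproof. If those reports show no conflict, the pair makes the large trade that unanimity requires. Such a trade can hurt one of the partners. When this danger arises, many small trades compensate her.

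Each agent ranks the points of the cake by decreasing density, breaking ties from left to right. Her *best* piece of a given length within a set consists of the first points of that set in this ranking. Let $T_i$ be her best piece of length $c_i$, and let $B_i\subseteq T_i$ be her best piece of length $b$. The *conflict graph* $\Gamma$ joins $k$ and $l$ if $|T_k\cap T_l|>0$. A pair $\{i,j\}$ is

- *open* if $\Gamma-\{i,j\}$ has no edge;
- *guarded* if $\Gamma-\{i,j\}$ has an edge and some vertex meets all its edges;
- *closed* otherwise.

Conflicts are resolved by a tournament, which specifies for each pair of agents which one *beats* the other. In a linear order, someone is beaten by everybody. A tournament avoids this.

**Lemma 2.** *For $n\ge26$, one can construct in polynomial time a distribution on $O(n^3)$ tournaments on $N$ such that:*

1. *in each tournament, every agent is beaten by at most $0.6n$ others;*
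2. *the distribution is invariant under reversing all arcs;*
3. *for distinct $j,k,l$, the probability that $j$ beats both $k$ and $l$ lies in $[1/5,1/4]$.*

In the algorithm, $y_{ji}(t)$ is the fraction of the point $t$ that $j$ takes from $i$.

> **Algorithm 2 (GEA).**
> 1. For each ordered pair $(j,i)$ of distinct agents, define $y_{ji}$ as follows.
>    - If $\{i,j\}$ is open, then for each tournament let $S_{ji}$ be the best piece of length $c_j$ for $j$ outside $\bigcup\{T_k:k\ne i,\ k\text{ beats }j\}$. Set $y_{ji}(t)=c_i\Pr[t\in S_{ji}]$.
>    - If $\{i,j\}$ is guarded, set $y_{ji}=\frac b{15}\mathbf 1_{B_j}$.
>    - If $\{i,j\}$ is closed, set $y_{ji}=0$.
> 2. Set $f_j=c_j+\sum_{i\ne j}(y_{ji}-y_{ij})$ for every $j$.
> 3. Round $f$ as in Section 2.4.

The piece $S_{ji}$ exists because the excluded set has length at most $1-c_i-c_j$.

**Proposition 5.** *The functions $f_j$ form a fractional allocation.*

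**Proposition 6.** *GEA runs in polynomial time and is unanimous and strategyproof in expectation.*

**Proposition 7.** *GEA is ex post robust proportional.*

These three propositions give Theorem 4. For every $n\ge126$, the theorem covers a neighbourhood of the equal claims, whereas Theorem 2 allows only finitely many vectors.

## 7 Related work and discussion

The closest work is that of Aziz and Ye (2013). Robust proportionality, its version for claims, CSD and the rounding procedure are theirs, and Proposition 1 adapts their analysis. Earlier randomized truthful algorithms for equal claims are due to Chen et al. (2013) and Mossel and Tamuz (2010). Randomization is necessary: Tao (2022) showed that no deterministic algorithm is strategyproof and proportional, even for two agents.

For indivisible objects with quotas, Pápai (2000), Hatfield (2009) and Hosseini and Larson (2015) characterize deterministic serial or sequential dictatorships using strategyproofness and further axioms. Theorem 1 concerns randomized algorithms, and its upper bound uses no incentive axiom. Hosseini and Larson also randomize over orders, and Bouveret et al. (2023) optimize the quotas. In both papers a quota belongs to a position in the order. Here it belongs to an agent, which is what creates the tiling problem.

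Fairness in expectation is known to conflict with combinations of ex post efficiency and ex post approximate envy-freeness (Freeman et al., 2020; Aziz, 2020). Hoefer et al. (2022) construct fair lotteries for agents with entitlements. We know of no earlier result that identifies the feasible claim vectors, or the optimal factor for each vector, under length-efficiency.

Several ingredients of our proofs are borrowed. Lemma 1 uses the greedy description of base polytopes (Edmonds, 1970). Choosing a starting point on a cycle with probability proportional to size recalls systematic sampling (Madow, 1949), and Babaioff et al. (2026) use serial mechanisms with a random starting agent. Theorem 5 is in the spirit of the random dictatorship theorems of Gibbard (1977) and Hylland (1980).

Pairwise exchange from equal division was developed by Shende and Purohit (2020). Their exchanges depend only on the two partners' reports. They also prove that, in ordinal random assignment with at least three agents, strategyproofness and envy-freeness exclude unanimity. GEA reaches unanimity by aiming at proportionality and letting outsiders set the terms of each exchange.

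## 8 Conclusion

Under length-efficiency, lotteries over serial dictatorships are optimal for every claim vector, and exact robust proportionality is an arithmetic property of the claims. Under unanimity our answer is complete only for two agents. For $n\ge3$ we give sufficient conditions and a necessary one, and a gap remains between them. It would be interesting to know whether a small $c_{\max}$ alone is sufficient. The complexity of deciding tileability is also open.

## References

- H. Aziz. Simultaneously achieving ex-ante and ex-post fairness. arXiv:2004.02554, 2020.
- H. Aziz and C. Ye. Cake cutting algorithms for piecewise constant and piecewise uniform valuations. arXiv preprint, 2013.
- M. Babaioff, U. Feige and N. Manaker Morag. Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211, 2026.
- S. Bouveret, H. Gilbert, J. Lang and G. Méroué. Constrained serial dictatorships can be fair. arXiv:2301.06086, 2023.
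- Y. Chen, J. Lai, D. Parkes and A. Procaccia. Truth, justice, and cake cutting. *Games and Economic Behavior* 77, 2013.
- J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
- R. Freeman, N. Shah and R. Vaish. Best of both worlds: ex-ante and ex-post fairness in resource allocation. arXiv:2005.14122, 2020.
- A. Gibbard. Manipulation of schemes that mix voting with chance. *Econometrica* 45, 1977.
- J. Hatfield. Strategy-proof, efficient, and nonbossy quota allocations. *Social Choice and Welfare* 33, 2009.
- M. Hoefer, M. Schmalhofer and G. Varricchio. Best of both worlds: agents with entitlements. arXiv:2209.03908, 2022.
- H. Hosseini and K. Larson. Strategyproof quota mechanisms for multiple assignment problems. arXiv:1507.07064, 2015.
- A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.
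- H. Isermann. Proper efficiency and the linear vector maximum problem. *Operations Research* 22, 1974.
- W. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20, 1949.
- E. Mossel and O. Tamuz. Truthful fair division. In *SAGT*, 2010.
- J. Nagura. On the interval containing at least one prime number. *Proceedings of the Japan Academy* 28, 1952.
- S. Pápai. Strategyproof multiple assignment using quotas. *Review of Economic Design* 5, 2000.
- P. Shende and M. Purohit. Strategy-proof and envy-free mechanisms for house allocation. arXiv:2010.16384, 2020.
- B. Tao. On existence of truthful fair cake cutting mechanisms. In *EC*, 2022.

## Appendix

### Proof of Proposition 1

A lexicographic maximum among $c$-allocations is length-efficient. The set of $c$-allocations that are lexicographically optimal for the predecessors of $i$ does not depend on her report. The outcome always lies in this set, and a truthful report gives her a best member of it. So $\mathrm{SD}(\pi)$ is strategyproof.

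Let $R$ be the cake left by the predecessors of $i$. Her piece has maximum value among pieces of length $c_i$ in $R$, since otherwise redividing $R$ would be a lexicographic improvement. For each of her upper sets $U$,
$$|X_i\cap U|=\min(c_i,|U\cap R|)\ge\min\big(c_i,(|U|-s_i^\pi)^+\big)=\big|I_i^\pi\cap[0,|U|]\big|.$$
Taking expectations gives the factor $\alpha(\mu)$.

By Section 2.4, rounding the average preserves every expected value and turns this guarantee into an ex post one. When the premise of unanimity holds, every $\mathrm{SD}(\pi)$ returns the agents' best pieces, and so does the rounded average. ∎

### Proof of Lemma 1

Write $G(x)=\sum_{i,j}g_{ij}x_{ij}$. After rescaling $G$ and $\gamma$, assume $|g_{ij}|\le1$. Choose $0<\varepsilon<1/4$ so small that $\kappa=(1+2\varepsilon)/(1-2\varepsilon)$ satisfies $2(\kappa^n-1)\le\gamma$. Let the density of agent $i$ on $J_j$ be
$$v_{ij}=w_j-\varepsilon g_{ij},\qquad\text{where } w_j=m+1-j.$$
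For $j<j'$ we have
$$(1-2\varepsilon)(j'-j)\le v_{ij}-v_{ij'}\le(1+2\varepsilon)(j'-j).\tag{2}$$
The densities are also positive, so the profile is decreasing.

Let $x$ be length-efficient. A point of a polytope that is Pareto optimal for finitely many linear objectives maximizes some combination of them with strictly positive weights (Isermann, 1974). So $x$ maximizes $\sum_i\lambda_i\sum_jv_{ij}x_{ij}$ over $Q$ for some $\lambda_i>0$. Sort the agents by decreasing weight, and cut the list into groups wherever the ratio of consecutive weights exceeds $\kappa$.

*Step 1: the groups receive consecutive segments.* Let $i$ be in an earlier group than $k$, and let $j<j'$. By (2),
$$\lambda_i(v_{ij}-v_{ij'})>\lambda_k(v_{kj}-v_{kj'}).$$
If $x_{ij'}$ and $x_{kj}$ were both positive, exchanging equal small amounts would increase the objective. Hence the groups fill the cells from left to right. Every subset sum of the claims is a cell boundary, so each group receives a segment made of whole cells.

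*Step 2: within a group, a lottery over orders matches the $w$-values.* Fix a group $C$ and put $W_i(x)=\sum_jw_jx_{ij}$. Each order of $C$ divides its segment into slots, and thereby defines a vector $(W_i)_{i\in C}$. We claim that $(W_i(x))_{i\in C}$ lies in the convex hull of these vectors.

Take any $\beta\in\mathbb R^C$ and sort $C$ by decreasing $\beta_i$. Summation by parts expresses $\sum_{i\in C}\beta_iW_i$ as a nonnegative combination of the sums of $W_i$ over prefixes of this list, plus a multiple of $\sum_{i\in C}W_i$. The last sum is the same for every division of the segment. Since $w$ decreases, the slots of the sorted order maximize all prefix sums at once. Thus no $\beta$ separates $(W_i(x))_{i\in C}$ from the convex hull, and the claim follows.

Concatenating the resulting lotteries over the groups gives a matrix $y\in\operatorname{conv}\{x^\pi\}$. It assigns each group the same segment as $x$ does, and $W_i(y)=W_i(x)$ for every $i$.

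*Step 3: comparing $G(x)$ and $G(y)$.* Put $d_i=\sum_jg_{ij}(x_{ij}-y_{ij})$, so that $|d_i|\le2c_i$. Replacing the rows of $x$ in a group $C$ by those of $y$ gives a point of $Q$, and changes the objective by $\varepsilon\sum_{i\in C}\lambda_id_i$. Hence $\sum_{i\in C}\lambda_id_i\le0$.

Scale the weights in $C$ so that the least is 1. They then lie in $[1,\kappa^n]$, and
$$\sum_{i\in C}d_i\le\sum_{i\in C}(1-\lambda_i)d_i\le2(\kappa^n-1)\sum_{i\in C}c_i.$$
Summing over the groups gives $G(x)\le G(y)+\gamma\le\max_\pi G(x^\pi)+\gamma$. ∎

### Proof of Theorem 1

The first statement is Proposition 1 for an optimal lottery. For the second, suppose that a length-efficient algorithm achieves a factor $\beta>\alpha(c)$. Let
$$F=\Big\{x\in Q:\ \sum_{j\le r}x_{ij}\ge\beta c_it_r\ \text{ for all }i,r\Big\}.$$
At a decreasing profile, each $[0,t_r]$ with $r\ge1$ is an upper set of every agent. So the expected matrix of the algorithm lies in $F$.

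By the definition of $\alpha(c)$, the compact convex sets $F$ and $\operatorname{conv}\{x^\pi\}$ are disjoint. Hence there are a linear functional $G$ and $\gamma>0$ with $G\ge\max_\pi G(x^\pi)+2\gamma$ on $F$. At the profile given by Lemma 1, every outcome satisfies $G(x)\le\max_\pi G(x^\pi)+\gamma$. So does the expected matrix, a contradiction. ∎

### Proofs of Proposition 2 and Theorem 2

Under a tiling lottery, the slot of $i$ covers almost every point with probability $c_i$, so the factor is 1. No factor exceeds 1, because $\sum_i|I_i^\pi\cap[0,t]|=t$.

Conversely, let $\alpha(\mu)=1$. The same identity forces $\mathbb E|I_i^\pi\cap[0,t]|=c_it$ for all $i$ and $t$. Put $H(t)=\Pr[s_i^\pi\le t]$. Taking right derivatives gives
$$H(t)-H(t-c_i)=c_i\qquad(0\le t<1).$$
Since $H$ vanishes on negative numbers, $H(t)=c_i(\lfloor t/c_i\rfloor+1)$ on $[0,1)$. Now $H(1-c_i)=1$ gives $c_i\lfloor1/c_i\rfloor=1$. So $1/c_i$ is an integer, and $H$ is the distribution function required by Definition 1.

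In a tiling lottery, an agent with the smallest claim starts at $c_{\min}$ with positive probability. She is then preceded by exactly one agent, who has the same claim.

For $n\le4$, the positive integer solutions of $\sum_i1/k_i=1$ whose largest term is repeated are the seven listed vectors and $(2,3,12,12)$. The last is not tileable, since the middle third overlaps both halves. The others arise by repeated equal splitting. Splitting preserves tileability: place the new agents in the old slot in uniformly random order. This proves Proposition 2.

For fixed $n$, the equation $\sum_i1/k_i=1$ has finitely many solutions. Indeed, if the terms are sorted increasingly, each $k_i$ is at most $n/(1-\sum_{j<i}1/k_j)$. Theorem 2 now follows from Theorem 1. ∎

### Proof of Proposition 3

Put $\Delta=c_n-c_1$, so that the total weight is $1+\Delta$. Fix an agent $i$. With indices modulo $n$, let $z_r=c_{i-1}+\dots+c_{i-r}$, so that $z_0=0$ and $z_n=1$. For $0\le r<n$, her slot in $\pi_{i-r}$ starts at $z_r$.

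Let $\Phi(u)$ be the total weight of the orders in which her slot starts at or before $u$. The weighted sum of the lengths $|I_i^{\pi_j}\cap[0,t]|$ equals $\int_{(t-c_i)^+}^t\Phi(u)\,du$. It suffices to show that this integral is at least $c_it$.

Put $e_r=\Delta$ if $r\ge i-1$, and $e_r=0$ otherwise. For $z_r\le u<z_{r+1}$,
$$\Phi(u)=c_i+z_r+e_r.$$
In particular $\Phi\ge c_i$, which settles the case $t\le c_i$.

Next, $z_{r+1}-z_r\le c_i+e_r$. For $r<i-1$ this holds because the step is the claim of an agent with a smaller index. Otherwise it holds because $c_n\le c_i+\Delta$. On $[z_r,z_{r+1})$, the function $h(u)=u+c_i-\Phi(u)=u-z_r-e_r$ therefore satisfies
$$h(u)\le c_i-(z_{r+1}-u)\qquad\text{and}\qquad h(u)\le u-z_r.\tag{3}$$

Let $t>c_i$. Let $z$ be the smaller of $t$ and the first $z_r$ exceeding $t-c_i$, and put $\ell=z-(t-c_i)$. By (3), we have $h(u)\le c_i-(z-u)$ on $[t-c_i,z)$ and $h(u)\le u-z$ on $[z,t)$. Thus
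$$\int_{t-c_i}^th\le c_i\ell-\frac{\ell^2}2+\frac{(c_i-\ell)^2}2=\frac{c_i^2}2.$$
Since $\int_{t-c_i}^t(u+c_i)\,du=c_it+c_i^2/2$, we obtain $\int_{t-c_i}^t\Phi\ge c_it$. ∎

### Proofs of Proposition 4 and Theorem 3

Let $c_1=b$ be a smallest claim and $c_n=a$ a largest one. Consider a lottery with factor $\alpha$. Only the first slot overlaps $[0,b]$. Taking $t=b$ therefore gives $\Pr[i\text{ is first}]\ge\alpha c_i$ for every $i$.

The slot of agent 1 has length $b$, and it misses $[0,a]$ if agent $n$ is first. Taking $t=a$ gives $\Pr[n\text{ is not first}]\ge\alpha a$. Hence $2\alpha a\le1$.

If $c_2=\dots=c_n=a$, the slot of agent 1 overlaps $[0,a]$ only when she is first. Then every agent is first with probability at least $\alpha a$. So $\alpha\le1/(na)=1/(1+a-b)$.

Theorem 3 follows from these bounds and Propositions 1 and 3. For the infimum, let $c_{\max}$ tend to 1. ∎

### Proof of Theorem 5

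It suffices to treat two agents, called 1 and 2, with claims $c<d$. Put $\varepsilon=1-c-d$. We write $p\lesssim q$ if $p\le q+K'\varepsilon$ for an absolute constant $K'$, and $p\approx q$ if this holds in both directions. We must show that $cd\lesssim c^2$.

Divide the cake into intervals $D,A,B,E$ of lengths $c,c,d-c,\varepsilon$. Divide $E$ among the remaining agents according to their claims. Each of them always reports density 2 on her own part and 1 elsewhere. Agents 1 and 2 have density $1/2$ on $E$, and we describe their densities on $D,A,B$ by triples with entries in $[1,3]$.

The whole cake is an upper set of every agent. So every agent's expected length equals her claim, and the whole cake is allocated. Let $x=(x_D,x_A,x_B)$ list the expected lengths that agent 1 gets from $D,A,B$. Then $x_D+x_A+x_B\approx c$. With triple $v$, agent 1 has expected value $\approx v\cdot x$, while agent 2 has expected value $\approx V_2([0,1])-v\cdot x$.

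We use the triples $u=(3,2,1)$, $w=(2,1,3)$ and $r=(3,1,2)$. Note that
$$u\cdot x\approx2c+x_D-x_B,\qquad w\cdot x\approx c+x_D+2x_B.$$
Below, $0<\delta<1$ is arbitrary, and the implicit constants do not depend on it.

*Step 1: agent 2 reports $r$.* By unanimity, agent 1 obtains $A$ by reporting $(1,3,2)$. If her triple is $(2+\delta,2,1)$, strategyproofness gives $2c+\delta x_D-x_B\gtrsim2c$, and so $x_B\lesssim\delta$. Her upper set $D$ gives $x_D\ge c^2$.

Type $u$ can imitate this report for any $\delta$. Hence $x_D-x_B\gtrsim c^2$ at the profile $(u,r)$. Since $D$ is an upper set of agent 2, also $x_D\le(1-d)c\approx c^2$. So $x_D\approx c^2$ and $x_B\approx0$ at $(u,r)$. Agent 2 of type $w$ can report $r$, and therefore
$$x_D+2x_B\lesssim c^2\qquad\text{at }(u,w).\tag{4}$$

*Step 2: agent 1 reports $r$.* By unanimity, agent 2 obtains $A\cup B$ by reporting $(1,3,2)$. If her triple is $(1+\delta,1,3)$, strategyproofness gives $c+\delta x_D+2x_B\lesssim c+\delta c$, and so $x_B\lesssim\delta$. Her upper set $D\cup B$ has length $d$, which gives $x_D+x_B\le(1-d)d\approx cd$.

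Type $w$ can imitate this report for any $\delta$. Hence $x_D+2x_B\lesssim cd$ at $(r,w)$. Since $D\cup B$ is an upper set of agent 1, also $x_D+x_B\ge cd$. So $x_D\approx cd$ and $x_B\approx0$ at $(r,w)$. Agent 1 of type $u$ can report $r$, and therefore
$$x_D-x_B\gtrsim cd\qquad\text{at }(u,w).\tag{5}$$

As $x_B\ge0$, inequalities (4) and (5) give $cd\lesssim c^2$. For the final assertion of the theorem, take $c=1/3$ and $\varepsilon$ sufficiently small. ∎

### Proof of Lemma 2

For $x\ge25$ there is a prime between $x$ and $6x/5$ (Nagura, 1952). Taking $x=n-1$ gives an odd prime $p$ such that $M=p+1$ satisfies $n\le M\le1.2n$.

Arrange the $M$ points of the projective line over $\mathbb F_p$ on a circle. Let each point beat the next $M/2-1$ points, and orient antipodal pairs arbitrarily. The numbers of wins and losses of each point differ by exactly one.

Identify the agents with $n$ of the points and move them by a uniformly random element of $\mathrm{PGL}_2(\mathbb F_p)$. Take the induced tournament, and reverse all arcs with probability $1/2$. The group has $O(n^3)$ elements, and properties 1 and 2 are immediate.

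Let $\xi_{jk}$ be $1$ if $j$ beats $k$ and $-1$ otherwise. For a fixed point $j$ of the full tournament, the sum of $\xi_{jk}\xi_{jl}$ over ordered pairs of distinct other points is $1-(M-1)$. The group is 3-transitive, so for distinct agents $j,k,l$ we get $\mathbb E[\xi_{jk}\xi_{jl}]=-1/(M-1)$. Also $\mathbb E\xi_{jk}=0$. Hence $j$ beats both $k$ and $l$ with probability $\frac14\big(1-\frac1{M-1}\big)\in[1/5,1/4]$. ∎

### Proof of Proposition 5

The transfers cancel, so $\sum_jf_j=1$. For nonnegativity it suffices to show that $\sum_{j\ne i}y_{ji}\le c_i$ almost everywhere, for each $i$.

If $\Gamma-i$ has no edge, all partners of $i$ are open and $S_{ji}=T_j$. These pieces are disjoint, so the bound holds.

Suppose that $\Gamma-i$ has an edge. The open partners of $i$ are the vertices that meet all its edges, so there are at most two. If there are two, say $k$ and $k'$, then $\{k,k'\}$ is the only edge. When $k$ beats $k'$, we have $S_{ki}=T_k$, and $S_{k'i}$ avoids $T_k$. The other orientation is symmetric. So the open partners choose disjoint pieces in every tournament, and together they take at most $c_i$ of any point.

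It remains to consider a point $t\in B_l$, where $l$ is a guarded partner of $i$. With probability at least $1/5$, agent $l$ beats all open partners, and then none of them chooses $t\in T_l$. So they take at most $4c_i/5$ of $t$.

Almost every $t$ lies in $B_l$ for at most three guarded partners $l$. Otherwise four guarded partners would be pairwise adjacent. Deleting $i$ and one of the four would then leave a triangle, contrary to the definition of a guarded pair. So the guarded partners take at most $3b/15\le c_i/5$ of $t$. ∎

### Proof of Proposition 6

GEA computes $O(n^5)$ pieces $S_{ji}$, each by a greedy scan, and averages their indicators. This takes polynomial time.

If the pieces $T_i$ are disjoint, they partition the cake and all pairs are open. Then
$$f_j=c_j+(1-c_j)\mathbf 1_{T_j}-c_j\sum_{i\ne j}\mathbf 1_{T_i}=\mathbf 1_{T_j},$$
which proves unanimity.

The report of $j$ affects neither the status of a pair $\{i,j\}$ nor the function $y_{ij}$. For an open pair and any tournament, it does not affect the set from which $S_{ji}$ is chosen, and a truthful report maximizes her value for $S_{ji}$. For a guarded pair, a truthful report maximizes her value for $B_j$. So truth-telling maximizes every term of her expected value $\int v_jf_j$. ∎

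### Proof of Proposition 7

Fix an agent $j$ and one of her upper sets $U$. Call $\int_Uy_{ji}$ her *gain* from $i$, and $\int_Uy_{ij}$ her *loss* to $i$. By Section 2.4, it suffices to show that her total gain is at least her total loss. Note that $a\le\rho/n\le1/125$.

Put $\sigma=\min(|U|,b)$. Her net gain from a guarded partner $l$ is
$$\frac b{15}\big(\sigma-|U\cap B_l|\big)\ge0.\tag{6}$$
We may therefore assume that $j$ has an open partner.

**Case 1: $\Gamma-j$ has no edge.** All partners are open, and $S_{ij}=T_i$. Put
$$w=\sum_{k\ne j}|U\cap T_k|,\qquad Y=\sum_{k:\ j\text{ beats }k}|U\cap T_k|.$$
The total loss is $c_jw$. The disjoint sets counted by $Y$ are available to $j$ in every exchange, so $|U\cap S_{ji}|\ge\min(c_j,Y)$. It suffices to prove
$$(1-c_j)\,\mathbb E\min(c_j,Y)\ge c_jw.\tag{7}$$

Reversing the tournament replaces $Y$ by $w-Y$. Hence $\mathbb E\min(c_j,Y)\ge\frac12\min(c_j,w)$. Since $c_j\le1/3$, this proves (7) when $w\le(1-c_j)/2$.

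Now let $w>(1-c_j)/2>0.4$. Put $z=1-c_j-w=\sum_{k\ne j}|T_k\setminus U|$.

If $z<10a$, we use the fact that $j$ always beats at least $0.4n-1$ agents. It gives $Y\ge(0.4n-1)b-z\ge a$ in every tournament. The left side of (7) is then $(1-c_j)c_j\ge c_jw$.

If $z\ge10a$, we use Chebyshev's inequality. By Lemma 2, the events that $j$ beats $k$ have probability $1/2$ and nonpositive covariances. So $\mathbb EY=w/2$ and $\operatorname{Var}Y\le\frac14\sum_{k\ne j}|U\cap T_k|^2\le aw/4$. Since $c_j\le w/4$,
$$\Pr[Y<c_j]\le\frac{aw/4}{(w/4)^2}=\frac{4a}w\le10a.$$
The left side of (7) is therefore at least $c_j(1-c_j)(1-10a)\ge c_j(1-c_j-z)=c_jw$.

**Case 2: $\Gamma-j$ has an edge.** Each open partner of $j$ meets all edges of $\Gamma-j$, so there are one or two of them. Let $L$ be the set of the other partners, so that $|L|\ge n-3$. Every $l\in L$ is guarded: the graph $\Gamma-\{j,l\}$ has an edge, and an open partner meets all its edges. The pieces $T_l$ with $l\in L$ are pairwise disjoint. Put $q=\sum_{l\in L}|U\cap B_l|\le|U|$.

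Suppose first that $q\le\frac34|L|\sigma$. By (6), the net gain from $L$ is at least
$$\frac{(n-3)\,b\,\sigma}{60}\ge2\rho^2b\,\sigma.$$
The loss to an open partner is at most $a\min(|U|,a)\le\rho^2b\,\sigma$. So the net gain from $L$ covers the losses to the open partners.

Suppose finally that $q>\frac34|L|\sigma$. Then $|U|\ge q>\sigma$, so $\sigma=b$. Let $i$ be an open partner. The pieces $T_k$ with $k\notin\{i,j\}$ are pairwise disjoint. So $B_l$ is available for $S_{ji}$ whenever $l\in L$ does not beat $j$. In every tournament, the available part of $U$ thus has length at least
$$q-0.6nb>(0.15n-2.25)\,b\ge a.$$
Hence $S_{ji}\subseteq U$, and the gain from $i$ is $c_ic_j$. The loss to $i$ is at most $\int y_{ij}=c_ic_j$. Together with (6), this completes the proof. ∎
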